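# LIMITS OF THE RANGE-RESTRICTED P- AND R₀-PROPERTIES IN SEMIDEFINITE LINEAR COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jeyaraman, Bisht and Sivakumar asked whether the pseudo w-P and pseudo Jordan w-P properties are equivalent for the Lyapunov transformation $L_A$. They are not, and on Hermitian matrices we determine exactly when the Jordan form of a semipositive stable matrix $A$ decides the second property. It does so unless $A$ has $r\ge2$ imaginary eigenvalues, all simple. In each such similarity class the property holds almost everywhere, yet for some member it is violated, and only by matrices of rank $r$. We also show that, on real symmetric matrices, deciding the $R_\#$-property of $X\mapsto AXA+BXB$ for rational symmetric $A,B$ is $\forall\mathbb R$-complete. The $R_0$-property of these maps, and the $R_\#$-property of a single term, are decidable in polynomial time.

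**Keywords:** Semidefinite Linear Complementarity Problem, Pseudo Jordan w-P Property, $R_\#$-property, Lyapunov Transformation.

**MSC:** 90C33, 15A24, 68Q17.

## 1. INTRODUCTION

Let $V$ be the space $S^n$ of real symmetric matrices or the space $H^n$ of Hermitian matrices, with $\langle X,Y\rangle=tr(XY)$ and $X\circ Y=\frac12(XY+YX)$. We write $X\ge0$ if $X$ is positive semidefinite. For a linear map $L:V\to V$ and $Q\in V$, the *semidefinite linear complementarity problem* of Gowda and Song [7] asks for $X$ with
$$X\ge0,\qquad L(X)+Q\ge0,\qquad\langle X,L(X)+Q\rangle=0.$$
The standard examples are the Lyapunov, Stein and multiplicative transformations
$$L_A(X)=AX+XA^*,\qquad S_A(X)=X-AXA^*,\qquad M_A(X)=AXA^*.$$

Following Tao [11], $L$ has the *Jordan w-P property* if
$$X\circ L(X)\le0\implies L(X)=0,$$
and the *w-P property* if this implication holds whenever $X$ and $L(X)$ commute. Tao [11, 12] showed that the two properties agree for $S_A$ but can differ for $L_A$.

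Jeyaraman, Bisht and Sivakumar [9] imposed these implications only for $X$ in the range $R(L)$. This gives the *pseudo Jordan w-P* and *pseudo w-P* properties. When the group inverse of $S_A$ exists, they proved that both are equivalent to $A$ having spectral radius at most one [9, Theorem 3.16]. Their theorem for $L_A$ [9, Theorem 3.11] omits the pseudo Jordan w-P property, and Remark 3.15 there asks whether it is equivalent to the pseudo w-P property. The later paper [5] studies a different range condition for $L_A$. We know of no earlier answer to the question.

A matrix of order two gives a negative answer (Example 3.11). Our first objective is to find how much of a spectral characterization survives. Only semipositive stable $A$ need be considered. Let $r$ be the number of distinct imaginary eigenvalues of $A$, where $0$ counts as imaginary. On $H^n$, Theorems 3.3, 3.8 and 3.9 give the following.

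| Imaginary eigenvalues of $A$ | Pseudo Jordan w-P property of $L_A$ |
|---|---|
| $r=0$, or $r=1$ with Jordan blocks of size at most $3$ | holds |
| $r=1$ with a Jordan block of size at least $4$ | fails |
| $r\ge2$, not all algebraically simple | fails |
| $r\ge2$, all algebraically simple | holds for almost all, but not all, matrices similar to $A$ |

The last case contains, for every $n\ge2$, a matrix of order $n$ for which the property fails although it holds on every proper invariant subspace (Corollary 3.10). So the property is determined neither by the Jordan form nor by testing it on invariant subspaces of bounded dimension.

Our second objective concerns the $R_0$-*property* [7], which says that $X\ge0$, $L(X)\ge0$ and $XL(X)=0$ force $X=0$. Sivakumar's $R_\#$-*property* [10] requires this only for $X\in R(L)$. For symmetric $A$, the map $M_A$ has the $R_\#$-property exactly when it is strongly monotone on its range [9, Theorem 4.7]. We show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion exists for a sum of two such maps on $S^n$ (Theorem 4.2).

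Section 2 lists the results that we quote. Section 3 treats the Lyapunov transformation, and Section 4 the $R_\#$-property.

## 2. PRELIMINARIES

We write $R(\cdot)$ and $N(\cdot)$ for range and null space, $e_a$ for the standard basis vectors, and $[X,Y]=XY-YX$. A matrix is *hollow* if its diagonal is zero, and *semipositive stable* if its eigenvalues have nonnegative real parts. A Hermitian matrix is *irreducible* if no permutation of the indices splits it into diagonal blocks.

The group inverse $L^\#$ exists exactly when $V=R(L)\oplus N(L)$. The map $L$ has the $P_\#$-*property* if $X\in R(L)$ and $XL(X)=L(X)X\le0$ force $X=0$. It has the *pseudo SSM-property* if this implication holds for $X\ge0$.

**Theorem 2.1.** ([11, Theorem 5.1], [9, Theorem 3.11]) *If $A$ is semipositive stable, then $L_A$ has the w-P property, and hence the pseudo w-P property. If also $L_A^\#$ exists, then $L_A$ has the $P_\#$-property.*

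Conversely, suppose $Av=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda<0$. Then $X=vv^*$ satisfies $L_A(X)=2(\operatorname{Re}\lambda)X$, so both pseudo w-P properties fail.

We use the following facts about semialgebraic sets.

**Theorem 2.2.** ([3, Chapters 2 and 9])

(a) *Projections of semialgebraic sets are semialgebraic. Every semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds.*

(b) *Let $f:\mathcal X\to\mathcal Y$ be a semialgebraic surjection. If all fibres have dimension at most (at least) $c$, then $\dim\mathcal X$ is at most (at least) $\dim\mathcal Y+c$.*

(c) *A semialgebraic subset of $\mathbb R^m$ of dimension less than $m$ lies in the zero set of a nonzero polynomial.*

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of integer polynomial equations and inequalities. It contains NP. The complementary problems form $\forall\mathbb R$.

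**Theorem 2.3.** ([1, Theorem 7]) *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.*

## 3. PSEUDO JORDAN w-P PROPERTY

In this section $A\in\mathbb C^{n\times n}$ is semipositive stable with $r$ distinct imaginary eigenvalues, and $L_A$ acts on $H^n$. Theorem 3.3 covers the cases that the Jordan form decides. Theorems 3.8 and 3.9 cover the remaining case.

Call $X$ a *witness* for $A$ if
$$X\in R(L_A),\qquad X\circ L_A(X)\le0,\qquad L_A(X)\ne0.$$
The pseudo Jordan w-P property says that there is no witness. Since $L_{A-i\omega I}=L_A$ for real $\omega$, any one imaginary eigenvalue can be moved to $0$.

We begin with a block argument of the kind used in [6, 7].

**Lemma 3.1.** *Let $X\ne0$, $Y=L_A(X)$ and $X\circ Y\le0$. Then $R(X)$ is $A$-invariant, $A$ has only imaginary eigenvalues on it, and $X\circ Y=0$.*

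*Proof.* In a suitable orthonormal basis, $X=X_1\oplus0$ with $X_1$ invertible. Partition $A=(A_{ab})$ accordingly and put $Y_1=L_{A_{11}}(X_1)$. Then
$$XY+YX=\begin{pmatrix}X_1Y_1+Y_1X_1&X_1^2A_{21}^*\\A_{21}X_1^2&0\end{pmatrix}\le0,$$
so $A_{21}=0$. The negative semidefinite matrix $X_1^{-1}(X_1Y_1+Y_1X_1)X_1^{-1}$ has trace $4\operatorname{Re}tr(A_{11})\ge0$. Hence it vanishes, and the eigenvalues of $A_{11}$ are imaginary. □

**Lemma 3.2.** *Let $\mathcal E$ be a two-dimensional invariant subspace on which $A$ has imaginary eigenvalues and is not scalar. Then*
$$\mathcal P=\{X\in H^n:R(X)\subseteq\mathcal E,\ tr(X)=tr(L_A(X))=0\}$$
*has dimension at least two, $X\circ L_A(X)=0$ on $\mathcal P$, and $L_A(\mathcal P)\ne\{0\}$.*

*Proof.* We may assume $\mathcal E=\mathbb C^2$. The dimension bound follows from $\dim H^2=4$. For $X\in\mathcal P$ the matrix $X^2$ is scalar, so $Y=L_A(X)$ satisfies $tr(XY)=2\operatorname{Re}tr(AX^2)=0$. Traceless matrices of order two satisfy $XY+YX=tr(XY)I$, so $X\circ Y=0$.

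For a basis of eigenvectors $v_1,v_2$, the space $N(L_A)$ is spanned by $v_1v_1^*$ and $v_2v_2^*$. For a Jordan chain $v_1,v_2$, it is spanned by $v_1v_1^*$ and $i(v_1v_2^*-v_2v_1^*)$. In both cases its traceless elements form a line, which cannot contain $\mathcal P$. □

Our first main result follows.

**Theorem 3.3.**

(i) *If $r=0$, or if $r=1$ and all Jordan blocks of the imaginary eigenvalue have size at most three, then $L_A$ has the pseudo Jordan w-P property.*

(ii) *The property fails if an imaginary eigenvalue has a Jordan block of size at least four.*

(iii) *It also fails if $r\ge2$ and some imaginary eigenvalue is not algebraically simple.*

*Proof.* (i) For $r=0$, apply Lemma 3.1. For $r=1$, move the imaginary eigenvalue to $0$. Let $P$ be its spectral projection and put $B=AP$, so that $B^3=0$.

Suppose $0\ne X=L_A(U)$ and $X\circ L_A(X)\le0$. By Lemma 3.1, $X=PXP^*=BU'+U'B^*$ with $U'=PUP^*$. Since $B^3=0$,
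$$BXB^*=B^2U'B^*+BU'B^{*2}=B^2X+XB^{*2}.$$
Use the notation of Lemma 3.1. The maps $A$ and $B$ agree on $R(X)$, so $A_{11}$ is nilpotent and
$$A_{11}X_1A_{11}^*=A_{11}^2X_1+X_1A_{11}^{*2}.$$
From $Y_1X_1^{-1}=A_{11}+X_1A_{11}^*X_1^{-1}$ we now get
$$tr\big((Y_1X_1^{-1})^2\big)=6\operatorname{Re}tr(A_{11}^2)=0.$$
But $Y_1X_1^{-1}$ is skew-Hermitian, because $X_1\circ Y_1=0$. Thus $Y_1=0$, and $L_A(X)=Y_1\oplus0=0$.

For the other parts, extend $L_A$ to all complex matrices. A Hermitian matrix in the extended range lies in $R(L_A)$, as one sees by taking the Hermitian part of a preimage.

(ii) Take a Jordan chain with $Av_1=0$ and $Av_{j+1}=v_j$ for $j=1,2,3$. Then
$$v_1v_1^*=L_A(v_1v_2^*),\qquad v_1v_2^*=L_A(v_1v_3^*),\qquad v_2v_2^*=L_A(v_2v_3^*-v_1v_4^*).$$
For $\mathcal E=\operatorname{span}\{v_1,v_2\}$ this gives $\mathcal P\subseteq R(L_A)$, and Lemma 3.2 supplies a witness.

(iii) Move the multiple eigenvalue to $0$, and let $Au=i\omega u$ with $\omega\ne0$ real and $\|u\|=1$.

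If $\dim N(A)\ge2$, choose a unit vector $v\in N(A)$ orthogonal to $u$. For $X=uv^*+vu^*$ we have $L_A(X)=i\omega(uv^*-vu^*)$, $L_A^2(X)=-\omega^2X$ and $X\circ L_A(X)=0$. So $X$ is a witness.

Otherwise there is a Jordan chain $v_1,v_2$ at $0$. Let $\mathcal E=\operatorname{span}\{u,v_1\}$. The three-dimensional space
$$\{\alpha v_1v_1^*+\zeta uv_1^*+\bar\zeta v_1u^*:\alpha\in\mathbb R,\ \zeta\in\mathbb C\}$$
lies in $R(L_A)$, and by a dimension count it contains a nonzero $X\in\mathcal P$. As $tr(X)=0$, we have $\zeta\ne0$, so $L_A(X)\ne0$. □

**Remark 3.4.** By Lemmas 3.1 and 3.2, $L_A$ has the unrestricted Jordan w-P property exactly when $A$ is scalar on the spectral subspace of its imaginary eigenvalues. The Jordan form therefore always decides that property.

Next, suppose that the imaginary eigenvalues $ik_1,\dots,ik_r$ are algebraically simple. Let the columns of $E\in\mathbb C^{n\times r}$ be corresponding eigenvectors, and put $K=\operatorname{diag}(k_1,\dots,k_r)$ and $G=E^*E$.

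**Lemma 3.5.** *The witnesses for $A$ are the matrices $EZE^*$, where $Z\in H^r$ is nonzero, hollow, and satisfies*
$$ZG[K,Z]+[K,Z]GZ=0.\tag{1}$$
*Every such $Z$ vanishes outside an invertible principal submatrix.*

*Proof.* By Lemma 3.1, a witness has the form $X=EZE^*$ and satisfies $X\circ L_A(X)=0$. Since $L_A(X)=iE[K,Z]E^*$, this equation is (1).

A left eigenvector $\ell$ for $ik_a$ can be scaled so that $\ell^*E=e_a^*$, and $\ell^*L_A(U)\ell=0$ for all $U$. Hence $X\in R(L_A)$ forces $Z$ to be hollow. Conversely, $Z\mapsto i[K,Z]$ is a bijection of the hollow Hermitian matrices. So a nonzero hollow $Z$ gives $X\in R(L_A)$ and $L_A(X)\ne0$.

Finally, $R(Z)$ is $K$-invariant by Lemma 3.1, so it is a coordinate subspace. □

Let $\mathcal B(K)$ be the semialgebraic set of positive definite $G$ for which (1) has a nonzero hollow Hermitian solution. Lemma 3.5 applies to every positive definite $G$, with $E=G^{1/2}$ and $A=iEKE^{-1}$. We shall show that $\mathcal B(K)$ has dimension less than $r^2$, for every choice of distinct real $k_a$.

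For an invertible hollow $Z\in H^r$, put
$$\Omega=[K,Z]Z^{-1}=K-ZKZ^{-1}\ne0.$$
Then $\Omega^*=-Z^{-1}\Omega Z$, and (1) becomes
$$G\Omega=\Omega^*G.\tag{2}$$
If (2) holds with $G$ positive definite, then $\Omega$ is diagonalizable with real eigenvalues. Let $\mathcal Z$ be the set of invertible, irreducible, hollow $Z\in H^r$ for which $\Omega$ is diagonalizable with real eigenvalues.

Fix $Z\in\mathcal Z$. Let $P_\mu$ be the spectral projections of $\Omega$, and let $c$ be the sum of the squares of their ranks. The Hermitian solutions of (2) form a real space of dimension $c$. The conjugate-linear involution $F\mapsto ZF^*Z^{-1}$ reverses products and sends $\Omega$ to $-\Omega$. It therefore preserves the commutant of $\Omega$ and sends $P_\mu$ to $P_{-\mu}$. Consequently $\mu$ and $-\mu$ have equal multiplicities, and its fixed space
$$\mathcal C=\{F:F\Omega=\Omega F,\ Z^{-1}F\text{ is Hermitian}\}$$
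has real dimension $c$. Moreover,
$$tr(FP_{-\mu})=\overline{tr(FP_\mu)}\qquad(F\in\mathcal C).\tag{3}$$
For $F\in\mathcal C$ define
$$T(F)=Z^{-1}[K,F]=Z^{-1}\Omega F+[K,Z^{-1}F].\tag{4}$$
Both terms on the right are skew-Hermitian, and the second is hollow. Let
$$\mathcal F=\{F\in\mathcal C:T(F)\text{ is diagonal}\}.$$
This space measures the dependence among the constraints in our dimension count. The next lemma bounds it.

**Lemma 3.6.** *Let $Z\in\mathcal Z$.*

(a) *If the members of a real subspace $\mathcal G\subseteq\mathcal F$ have common null space $\mathcal K\ne\{0\}$, then $2\dim_{\mathbb R}\mathcal G\le r-\dim_{\mathbb C}\mathcal K$.*

(b) *We have $\dim\mathcal F\le2+r/2$. If $Z^{-1}$ is not hollow, then $\dim\mathcal F\le1+r/2$.*

*Proof.* For $F\in\mathcal F$, let $t_a(F)\in i\mathbb R$ be the $a$-th diagonal entry of $T(F)$. By (4),
$$(K-k_aI)Fe_a=t_a(F)Ze_a,\qquad t_a(F)=e_a^*Z^{-1}\Omega Fe_a.$$
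These identities have two consequences.

(α) If $t_a(F)=0$, then $Fe_a\in\mathbb Ce_a$.

(β) If $t_a(F)\ne0$, then $Fe_a$ and $F\Omega e_a=\Omega Fe_a$ are linearly independent. Otherwise $\Omega Fe_a=\mu Fe_a$ for some real $\mu$, and the nonzero imaginary number $t_a(F)=\mu e_a^*Z^{-1}Fe_a$ would be real.

(a) We use induction on $\dim\mathcal G$. The case $\mathcal G=\{0\}$ is clear, so assume $\mathcal K\ne\mathbb C^r$. The space
$$\mathcal M=\{x:y^*Z^{-1}x=0\text{ for all }y\in\mathcal K\}$$
has dimension $r-\dim\mathcal K$. It contains $R(F)$ for each $F\in\mathcal G$, because $Z^{-1}F$ is Hermitian.

Some $e_a$ lies in neither $\mathcal K$ nor $\mathcal M$. Otherwise, by their dimensions, $\mathcal K$ and $\mathcal M$ would be complementary nonzero coordinate subspaces. Then $Z^{-1}$ would be block diagonal, contrary to irreducibility.

For this $a$ and $F\in\mathcal G$, statement (α) shows that $t_a(F)=0$ implies $Fe_a\in\mathbb Ce_a\cap\mathcal M=\{0\}$. Since $e_a\notin\mathcal K$, some $F_0\in\mathcal G$ has $t_a(F_0)\ne0$. Thus $\mathcal G'=\{F\in\mathcal G:t_a(F)=0\}$ has codimension one in $\mathcal G$. Its common null space contains $\mathcal K$, $e_a$ and $\Omega e_a$. By (β) applied to $F_0$, the last two vectors are independent modulo $\mathcal K$. The induction hypothesis gives $2(\dim\mathcal G-1)\le r-\dim\mathcal K-2$.

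(b) Fix $a$. Put $\varepsilon=0$ if $t_a$ vanishes on $\mathcal F$, and $\varepsilon=1$ otherwise. On the kernel of $t_a$ we have $Fe_a=\lambda(F)e_a$ with $\lambda(F)\in\mathbb C$. So $\mathcal G=\{F\in\mathcal F:Fe_a=0\}$ has codimension at most $\varepsilon+2$. Its common null space contains $e_a$ and $\Omega e_a$, and has dimension at least $1+\varepsilon$ by (β). Part (a) gives
$$\dim\mathcal F\le\varepsilon+2+\tfrac12(r-1-\varepsilon)\le2+r/2.$$
If $(Z^{-1})_{aa}\ne0$, then $\lambda(F)=(Z^{-1}F)_{aa}/(Z^{-1})_{aa}$ is real, and the bound drops by one. □

The following proof pairs the derivative of a conjugation with a commutant. This step is familiar from dimension counts for moment maps (compare [4]). The restriction to hollow matrices is handled by Lemma 3.6.

**Lemma 3.7.** *For every real diagonal $K$ of order $r$ with distinct diagonal entries, $\dim\mathcal B(K)<r^2$.*

*Proof.* For $r=1$ the set is empty. By Lemma 3.5, a nonzero hollow solution of (1) has an invertible irreducible direct summand. That summand solves (1) for the corresponding principal submatrices of $K$ and $G$. It therefore suffices to prove, in each order $r\ge2$, that the positive definite $G$ admitting a solution $Z\in\mathcal Z$ form a set of dimension less than $r^2$.

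Partition $\mathcal Z$ into finitely many smooth semialgebraic manifolds $\mathcal S$. We require that on each of them the ordered list of multiplicities of $\Omega$ is constant, and that $Z^{-1}$ is hollow either everywhere or nowhere. We claim that
$$\dim\mathcal S+c\le r^2.\tag{5}$$
Given (5), the pairs $(Z,G)$ with $Z\in\mathcal Z$ that satisfy (2) form a set of dimension at most $r^2$. Each nonempty fibre over $G$ contains a ray, since $Z$ can be scaled. The lemma then follows from Theorem 2.2(b).

On $\mathcal S$, the eigenvalues $\mu$ and the projections $P_\mu$ vary smoothly. Let a dot denote the derivative along a tangent vector $\dot Z$, and let $F\in\mathcal C$. With $K'=ZKZ^{-1}$, we have $\dot\Omega=[K',\dot ZZ^{-1}]$ and $[K',F]=[K,F]$. Also $P_\nu\dot P_\mu P_\nu=0$ for all $\mu,\nu$. Hence
$$-tr(T(F)\dot Z)=tr(F\dot\Omega)=\sum_\mu\dot\mu\,tr(FP_\mu).\tag{6}$$

Suppose that the right side vanishes, for every tangent vector, on a subspace $\mathcal C'\subseteq\mathcal C$ of codimension $q$. The hollow Hermitian matrices form a space of dimension $r^2-r$. On it, the real functional $U\mapsto i\,tr(T(F)U)$ is zero exactly when $F\in\mathcal F$. Thus (6) imposes $c-q-\dim(\mathcal C'\cap\mathcal F)$ independent conditions on $\dot Z$, and (5) follows if
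$$q+\dim(\mathcal C'\cap\mathcal F)\le r.\tag{7}$$

*Case (i): $\Omega$ has $d\ge1$ simple eigenvalues.* Define $\mathcal C'$ by $tr(FP_\mu)=0$ for all $\mu$. By (3), $q$ is at most the number of distinct eigenvalues, so $q\le d+(r-d)/2$. Every $F\in\mathcal C'$ annihilates the eigenvectors of the simple eigenvalues. Lemma 3.6(a) gives $\dim(\mathcal C'\cap\mathcal F)\le(r-d)/2$, and (7) holds.

*Case (ii): $\Omega$ has no simple eigenvalue.* Since $\Omega\ne0$, the number $s$ of distinct positive eigenvalues satisfies $1\le s\le r/4$. Define $\mathcal C'$ by $\operatorname{Im}tr(FP_\mu)=0$ for $\mu>0$, so that $q\le s$. By (3), the terms for $\mu$ and $-\mu$ in (6) cancel. A zero eigenvalue stays zero, by the symmetry of the spectrum.

For $r\ge5$, inequality (7) follows from Lemma 3.6(b), because $\lfloor r/4\rfloor+2+\lfloor r/2\rfloor\le r$. For $r=4$ it follows from the sharper bound there, unless $Z^{-1}$ is hollow.

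It remains to treat $r=4$ with $Z^{-1}$ hollow and with two double eigenvalues $\pm\mu$. Here $\Omega^2$ is scalar and $c=8$. We show directly that $\dim\mathcal S\le8$. Hollow matrices with at least two zero entries above the diagonal form a set of dimension $8$. Any other $Z\in\mathcal S$ has a row $a$ whose off-diagonal entries are all nonzero. A diagonal unitary similarity makes this row purely imaginary and keeps $\Omega^2$ scalar. The principal minors $2\operatorname{Re}(Z_{ab}Z_{bl}Z_{la})$ of order three vanish, since $Z^{-1}$ is hollow. So the whole matrix becomes purely imaginary.

Purely imaginary Hermitian matrices of order four form a space of dimension $6$. After clearing denominators, the condition that $\Omega^2$ be scalar is polynomial on this space. It does not hold identically. Indeed, order $k_1<\dots<k_4$, and let $Z_{14}=Z_{23}=i$ be the only nonzero entries above the diagonal. Then $\Omega$ has eigenvalues $\pm(k_4-k_1)$ and $\pm(k_3-k_2)$. The condition thus defines a set of dimension at most $5$, and diagonal unitary similarities add at most $3$. This proves (5). □

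**Theorem 3.8.** *Let $r\ge2$, and let all imaginary eigenvalues of $A$ be algebraically simple. Then $L_{WAW^{-1}}$ has the pseudo Jordan w-P property for all invertible $W$ outside a proper real algebraic subset of $\mathbb C^{n\times n}$.*

*Proof.* By Lemma 3.7 and Theorem 2.2(c), a nonzero polynomial $p$ vanishes on $\mathcal B(K)$. The Gram matrix belonging to $WAW^{-1}$ is $E^*W^*WE$, and it takes every positive definite value. So $p(E^*W^*WE)$ is not identically zero. Where it is nonzero, Lemma 3.5 shows that there is no witness. □

We now construct exceptional matrices whose witnesses all have the largest rank that Lemma 3.1 allows.

**Theorem 3.9.** *Under the hypotheses of Theorem 3.8, there is a matrix similar to $A$ that has a witness, and all of whose witnesses have rank $r$.*

*Proof.* We need $G\in\mathcal B(K)$ for which every nonzero hollow solution of (1) is invertible. Shifting $K$ does not change (1), so assume $\sum k_a=0$. Let $k=(k_1,\dots,k_r)^T$, let $\mathbf 1$ be the all-ones vector, and let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,k\}^\perp$. Put
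$$P=\tfrac1r\mathbf 1\mathbf 1^T,\qquad Z_0=\mathbf 1\mathbf 1^T-I,\qquad G_0=\tfrac1{r-1}P+(I-P).$$
Then $Z_0G_0=G_0Z_0=2P-I$. This matrix anticommutes with $[K,Z_0]=k\mathbf 1^T-\mathbf 1k^T$, so $(Z_0,G_0)$ satisfies (1).

For complex diagonal $D$ and Hermitian $\Gamma=\Pi\Gamma\Pi$, define
$$\Phi(D,\Gamma)=D^*(G_0+\Gamma)D.$$
We have $\Gamma[K,Z_0]=[K,Z_0]\Gamma=0$. So on the nonempty open set of parameters where $\Phi$ is positive definite, it belongs to $\mathcal B(K)$, with solution $D^{-1}Z_0(D^*)^{-1}$.

Let $\Phi_a$ and $K_a$ be obtained by deleting row and column $a$. We claim that the derivative of $\Phi_a$ at $(I,\tau\Pi)$ is surjective for large $\tau$. Put $G=G_0+\tau\Pi$. A Hermitian matrix orthogonal to the range of this derivative, bordered by zeros, is a matrix $C\in H^r$ with
$$Ce_a=0,\qquad\Pi C\Pi=0,\qquad GC\text{ hollow}.$$
Let $w=k-k_a\mathbf 1$, whose only zero entry is $w_a$. The form of $C$ vanishes on $R(\Pi)\oplus\mathbb Ce_a=w^\perp$, so $C=wx^*+xw^*$ for some $x$. From $Ce_a=0$ we get $x_a=0$. Adding an imaginary multiple of $w$ to $x$ does not change $C$, so we may take $x$ in the real space
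$$\mathcal X=\{x:x_a=0,\ w^*x\in\mathbb R\}.$$
Since $GC$ is hollow and $Gw=G_0w$, we have $(G_0w)_b\bar x_b+(Gx)_bw_b=0$ for all $b$. Multiply by $\bar x_b/w_b$, sum over $b\ne a$, and take real parts. This gives
$$\varphi(x)+\tau\|\Pi x\|^2=0,\qquad\text{where}\quad\varphi(x)=x^*G_0x+\operatorname{Re}\sum_{b\ne a}\frac{(G_0w)_b}{w_b}\bar x_b^{\,2}.$$
On $\mathcal X$, the vector $\Pi x$ vanishes only for $x\in\mathbb Rw$, and $\varphi(w)=2w^TG_0w>0$. By compactness of the unit sphere, $\varphi(x)+\tau\|\Pi x\|^2$ is positive definite on $\mathcal X$ for large $\tau$. Then $x=0$ and $C=0$, which proves the claim.

By Lemma 3.7, a nonzero polynomial $p_a$ vanishes on $\mathcal B(K_a)$. By the claim, the image of $\Phi_a$ has interior points, so the polynomial $p_a(\Phi_a)$ is nonzero. Choose parameters for which $\Phi$ is positive definite and $\prod_ap_a(\Phi_a)\ne0$. Then $\Phi\in\mathcal B(K)$. By Lemma 3.5, a singular nonzero hollow solution would have a zero row $a$. This would give $\Phi_a\in\mathcal B(K_a)$, a contradiction. □

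**Corollary 3.10.** *For any $n\ge2$ distinct imaginary numbers, there is $A\in\mathbb C^{n\times n}$ with these eigenvalues such that:*

(i) *$L_A^\#$ exists, and $L_A$ has the w-P and $P_\#$-properties;*

(ii) *$L_A$ does not have the pseudo Jordan w-P property;*

(iii) *$L_B$ has the pseudo Jordan w-P property whenever $B$ represents, in an orthonormal basis, the restriction of $A$ to a proper nonzero invariant subspace.*

*Proof.* Apply Theorem 3.9 with $r=n$. Since $A$ is diagonalizable, $L_A$ is diagonalizable over $\mathbb C$, so (i) follows from Theorem 2.1. A witness for $B$, extended by zero, would be a singular witness for $A$. □

Let us illustrate the two theorems in order two.

**Example 3.11.** For $r=2$, every nonzero hollow $Z$ gives $\Omega=(k_1-k_2)\operatorname{diag}(1,-1)$. By (2), the property fails exactly when the two eigenvectors are orthogonal. For instance, let
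$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad L_A(X)=\begin{pmatrix}0&-2\\-2&0\end{pmatrix}.$$
Then $L_A^2(X)=-4X$ and $X\circ L_A(X)=0$. These matrices are real, so the question of [9] has a negative answer on $S^2$ too. For the similar matrix $\begin{pmatrix}0&2\\-1/2&0\end{pmatrix}$, the property holds.

**Remark 3.12.** We know Tao's example separating the unrestricted properties only through its mention in [9], and it may be of the same kind as Example 3.11. We have not classified the real case. Nor have we determined the complexity of testing membership in $\mathcal B(K)$.

## 4. $R_\#$-PROPERTY

In this section, transformations act on $S^n$. For symmetric $A$, the map $M_A$ has the $R_\#$-property exactly when $A$ is definite on $R(A)$, that is, when $A$ or $-A$ is positive semidefinite [9, Theorem 4.7]. Theorem 4.2 gives a lower bound for two terms. We first restate Theorem 2.3 in terms of orthogonality, using the classical idea of doing arithmetic by plane constructions.

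**Lemma 4.1.** *Given $f_j,g_j\in\mathbb Q^d$ for $1\le j\le m$, it is $\exists\mathbb R$-hard to decide whether there is a nonzero $W\in\mathbb R^{d\times2}$ with*
$$f_j^TWW^Tg_j=0\qquad(1\le j\le m).\tag{8}$$

*Proof.* The rows of $W$ are vectors in the plane, and each condition says that two rational linear combinations of them are orthogonal. Given a system as in Theorem 2.3, take unknown vectors $e,e'$ and, for each variable $x$, unknown vectors $h_x,p_x$. Impose
$$e\perp e',\qquad(e+e')\perp(e-e'),$$
$$(h_x-\tfrac12e)\perp(h_x-2e),\qquad p_x\perp(h_x-p_x),\qquad p_x\perp e',\qquad(h_x-p_x)\perp e.$$
If $e=0$, these conditions force all the vectors to vanish. Otherwise a scaling and an orthogonal map give $e=(1,0)$ and $e'=(0,1)$. The conditions then say that $h_x$ lies on the circle with diameter $[\frac12e,2e]$ and that $p_x$ is its projection on the first axis. Thus $p_x=(x,0)$ with an arbitrary $x\in[\frac12,2]$.

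The equations $x=1$, $x+y=z$ and $xy=1$ are now expressed by
$$(p_x-e)\perp e,\qquad(p_x+p_y-p_z)\perp e,\qquad(p_x+e')\perp(p_y-e').\qquad\square$$

**Theorem 4.2.** *Given rational symmetric matrices $A$ and $B$, it is $\forall\mathbb R$-complete, and hence co-NP-hard, to decide whether $L=M_A+M_B$ has the $R_\#$-property. This remains true when $A$ is diagonal with entries $0$ and $1$. The same statements hold for the pseudo SSM-property.*

*Proof.* Since $L$ preserves positive semidefiniteness, each of the two properties fails exactly when there is $X$ with
$$0\ne X\ge0,\qquad X\in R(L),\qquad\langle X,L(X)\rangle=0.\tag{9}$$
Writing $X=CC^T=L(Y)$ turns (9) into an existential polynomial system. So both problems belong to $\forall\mathbb R$.

Take an instance of Lemma 4.1 and put $n=d+2+2m$. Abbreviate $j'=d+2+j$ and $j''=d+2+m+j$, and extend $f_j,g_j$ by zeros to $\mathbb R^n$. Define vectors $u_l$ and numbers $\alpha_l,\beta_l$ as follows.

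| $l$ | $u_l$ | $(\alpha_l,\beta_l)$ |
|---|---|---|
| $1,\dots,d$ | $e_l$ | $(0,1)$ |
| $d+1,\ d+2$ | $e_l$ | $(0,-1)$ |
| $j'$ | $e_{j'}+f_j$ | $(1,j)$ |
| $j''$ | $e_{j''}+g_j$ | $(1,-1/j)$ |

The matrix $U$ with columns $u_l$ has the form $\begin{pmatrix}I&*\\0&I\end{pmatrix}$. Put
$$A=U^{-T}\operatorname{diag}(\alpha_l)U^{-1},\qquad B=U^{-T}\operatorname{diag}(\beta_l)U^{-1}.$$
These matrices are computable in polynomial time. We have $A=0_{d+2}\oplus I_{2m}$, and the leading block of $B$ is $I_d\oplus(-I_2)$.

For $Y=(y_{ab})\in S^n$, the matrix $U^TL(UYU^T)U$ has entries $(\alpha_a\alpha_b+\beta_a\beta_b)y_{ab}$. The coefficient vanishes exactly when $\{a,b\}=\{j',j''\}$ for some $j$. Therefore $N(L)$ is spanned by the matrices $u_{j'}u_{j''}^T+u_{j''}u_{j'}^T$. Since $L$ is self-adjoint,
$$R(L)=\{X:u_{j'}^TXu_{j''}=0\text{ for all }j\}.\tag{10}$$

For $X=CC^T$ we have, in the Frobenius norm,
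$$\langle X,L(X)\rangle=\|C^TAC\|^2+\|C^TBC\|^2.\tag{11}$$
Split $C$ into row blocks $C_1,C_2,C_3$ of heights $d,2,2m$. Then (11) vanishes exactly when $C_3=0$ and $C_1^TC_1=C_2^TC_2$.

If $X$ satisfies (9), then $C_1$ is nonzero and has rank at most two. Hence $C_1C_1^T=WW^T$ for some nonzero $W\in\mathbb R^{d\times2}$, and (10) gives (8). Conversely, let $W\ne0$ satisfy (8). Then $C_1=W$, $C_2=(W^TW)^{1/2}$ and $C_3=0$ give a solution of (9). Thus $L$ has either property exactly when (8) has no nonzero solution. □

**Remark 4.3.** The hardness comes from the restriction to the range. By (11), the map $M_A+M_B$ fails the $R_0$-property exactly when the three quadratic equations
$$x^TAx=0,\qquad x^TBx=0,\qquad x^Tx=1$$
have a common real solution. Solvability of a fixed number of rational quadratic equations is decidable in polynomial time [2, 8].
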